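\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\tH}{\widetilde H}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
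\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Universal Delocalization of the Score Bias]{Unadjusted Langevin in High Dimensions: Universal Delocalization of the Score Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The bias of the unadjusted Langevin algorithm in a low-dimensional marginal is nearly independent of the dimension $d$ when the target has sparse or weak interactions, but it can grow like $\sqrt d$ for other strongly log-concave targets. We prove that a form of this delocalization of bias holds for \emph{every} smooth, strongly log-concave target. With step size $h$, the score of the stationary law has root mean square error $O(\sqrt h)$ in each direction, with a constant that depends only on the curvature bounds. This rate is optimal, and it improves to $O(h)$ under a third-derivative condition. As a result, all $K$-dimensional conditional distributions have average relative entropy error $O(Kh)$. We also prove that discretization commutes with reweighting by any Lipschitz perturbation of the potential, up to $O(\sqrt h)$ in total variation on the whole space. This yields a necessary and sufficient condition for delocalization of marginals: the only obstruction is a bias in the mean of the target or of its linear tilts. All results follow from a dimension-free fluctuation--dissipation estimate for the discrete chain, which we obtain by exchanging consecutive noise increments.
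\end{abstract}

\maketitle

\section{Introduction}
A probability density $\pi\propto\exp(-V)$ on $\bR^d$ is invariant for the overdamped Langevin dynamics
\begin{equation}\label{eq-ld}
\rd X_t=-\nabla V(X_t)\,\rd t+\sqrt2\,\rd B_t\,,
\end{equation}
where $B_t$ is a Brownian motion. The unadjusted Langevin algorithm with step size $h$ replaces \eqref{eq-ld} by the recursion
\begin{equation}\label{eq-ula}
X_{k+1}=X_k-h\nabla V(X_k)+\sqrt{2h}\,\xi_{k+1}\,,
\end{equation}
with independent $\xi_k\sim\cN(0,I)$. We write $\rho_k$ for the law of the $k$-th iterate and $\pi_h$ for the stationary law of \eqref{eq-ula}.

\subsection{Motivation}
For fixed $h$ and large $d$, the measures $\pi_h$ and $\pi$ are typically almost mutually singular. Nevertheless, molecular simulations use the same step size for small and for very large systems. Chen, Cheng, Niles-Weed and Weare \cite{CCNW} proposed an explanation, which they called \emph{delocalization of bias}: the error is spread over the coordinates, so that any few of them carry little of it. They proved this for Gaussian targets and for strongly log-concave targets with sparse interactions. They also showed that it can fail. After a rotation of a product measure, a single coordinate can have bias of order $\sqrt d$.

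This leaves a basic question. Is delocalization a feature of special targets, or does the algorithm have a dimension-free accuracy property that holds for all of them? If it does, what exactly goes wrong in the counterexample?

We answer both questions in the strongly log-concave setting. The density ratio $\pi_h/\pi$ may be far from $1$, but it always varies slowly in each fixed direction, and it hardly changes when a Lipschitz function is added to $V$. Conditional distributions and reweighting identities are therefore always accurate. Marginals are accurate exactly when certain means are.

\subsection{Literature review}
We work under the following standard hypothesis.
\begin{assumption}\label{ass}
The potential $V\in C^2(\bR^d)$ satisfies $\alpha I\preceq\nabla^2V\preceq\beta I$ with $0<\alpha\le\beta$, and $0<h\le1/\beta$. We set $\kappa=\beta/\alpha$.
\end{assumption}
The global bias in this setting has been studied extensively; see \cite{Dal,DM,VW}. Pedrotti and Whalley \cite{PW} proved $W_2(\pi_h,\pi)\le6h\sqrt{\kappa\beta d}$, whose dependence on $h$ and $d$ is optimal. Balasubramanian et al.\ \cite{BCESZ} bounded the relative Fisher information of a time average of the interpolated chain, with a bias term $O(\beta^2dh)$. Global estimates of this kind control an average direction or an averaged observable \cite{DE,LZ}. They give no dimension-free information about a prescribed direction.

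For prescribed coordinates, \cite{CCNW} bounds the $W_2$ bias of $K$-marginals by $O(\sqrt{Kh})$ times a power of $\log d$, when the interaction graph has polynomial growth. Lacker and Zhou \cite{LZ} removed the logarithm, worked in relative entropy, relaxed log-concavity, and treated weak interactions. Cui, Liu and Tong \cite{CLT} compared marginals of graphical models by Stein's method. Hamiltonian and underdamped samplers are treated in \cite{CCNW2}, again for sparse or weak interactions. Chen, Pedrotti and Whalley \cite{CPW} obtained rotation-invariant bounds for small or low-rank perturbations of Gaussians. They also showed that dimension-free bounds fail for some regression posteriors with about $d$ observations.

Each of these dimension-free results restricts the structure of $V$. We are not aware of an earlier dimension-free bound on the bias in a prescribed direction under Assumption \ref{ass} alone.

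Our proofs use several classical tools. These are the Poisson equation, as in the analysis of numerical bias \cite{MST} and of linear response \cite{HM}, the commutation of gradients with the transition operator \cite{BGL}, and Gaussian interpolation \cite{Price}. One intermediate estimate is a sector condition in the sense of \cite{KLO}.

\subsection{Main results}
\subsubsection{A matrix that measures the bias}
Define the score bias and the relative Fisher information \emph{matrix} by
\begin{equation}
v=\nabla\log\frac{\pi_h}{\pi}=\nabla\log\pi_h+\nabla V\,,\qquad \cI=\bE_{\pi_h}[vv^T]\,.
\end{equation}
The trace of $\cI$ is the usual relative Fisher information. We study the operator norm $|\cI|_\op$, which is the mean square score bias in the worst direction. It does not depend on a choice of coordinates.

\subsubsection{Positive and negative examples}
\begin{example}\label{ex-gauss}
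If $\pi=\cN(0,\Sigma)$, then $\pi_h=\cN(0,\Sigma(I-\frac h2\Sigma^{-1})^{-1})$ and $v(x)=\frac h2\Sigma^{-2}x$. Hence $\cI=\frac{h^2}4\Sigma^{-3}(I-\frac h2\Sigma^{-1})^{-1}\preceq\frac12\beta^3h^2I$.
\end{example}

\begin{example}\label{ex-rot}
Let $\pi$ be a product of $d$ identical factors. The coordinates of $v$ are independent under $\pi_h$. They are centered, because stationarity forces $\bE_{\pi_h}\nabla V=0$. Hence $\cI$ is a multiple of the identity that does not depend on $d$, and this remains true after any rotation.
\end{example}
Example \ref{ex-rot} includes the counterexample of \cite{CCNW}. Its score bias is thus delocalized although its marginal bias is not. The next example, verified in Appendix \ref{app-ex}, shows that smoothness alone does not explain this.

\begin{example}\label{ex-torus}
Run \eqref{eq-ula} on the torus $(\bR/2\pi\mathbb Z)^d$ with the nonconvex potential $V(x)=-\epsilon\sum_i(\sin x_i+\frac12\sin2x_i)$. For every small $h$, and then every small $\epsilon\ne0$, there is $c>0$ such that $|\cI|_\op\ge cd$ for all $d$.
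\end{example}

\subsubsection{General strongly log-concave targets}
\begin{theorem}[informal]\label{thm-informal}
Under Assumption \ref{ass}, the following hold with constants independent of $d$.
\begin{enumerate}
\item[(i)] $|\cI|_\op=O(h)$. For every subspace of dimension $K$, the conditional laws of $\pi_h$ and $\pi$ along that subspace differ on average by $O(Kh)$ in relative entropy.
\item[(ii)] Running \eqref{eq-ula} with potential $V+\psi$, for Lipschitz $\psi$, gives the same stationary law as reweighting $\pi_h$ by $e^{-\psi}$, up to $O(\sqrt h)$ in total variation on $\bR^d$.
\item[(iii)] The bias of a low-dimensional marginal vanishes as $h\to0$, with $d$ allowed to grow arbitrarily fast, if and only if the bias of its mean vanishes for all small linear tilts of $V$ in those variables.
\end{enumerate}
\end{theorem}
The precise statements are Theorem \ref{thm-score} with Corollary \ref{cor-cond}, and Theorems \ref{thm-reweight} and \ref{thm-criterion}. The main difficulty is that $\pi$ cannot serve as a reference measure. Any coupling of $\pi_h$ with $\pi$ may have an error of order $\sqrt d$ in the very direction being studied. We therefore never compare \eqref{eq-ula} with \eqref{eq-ld}. We show instead that the discrete chain is nearly reversible with respect to its own stationary law.

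\subsection{Organization of this paper}
Section \ref{sec-main} states the main estimate and derives the results on the score and on reweighting. Section \ref{sec-marg} turns to marginals, and Section \ref{sec-concl} lists open questions. Complete proofs are in the appendices.

\subsection{Notations}
The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|\cdot|_\op$ for the operator norm. A function is \emph{regular} if it is $C^1$ with bounded gradient. We abbreviate $\int f\,\rd\mu$ to $\mu(f)$. When the potential varies, we write $\pi^V$ and $\pi_h^V$.

\section{Strongly Log-concave Distributions with Arbitrary Interactions}\label{sec-main}
\subsection{A fluctuation--dissipation estimate}
Gibbs measures satisfy the identity $\frac{\rd}{\rd s}\pi^{V+sg}(\varphi)|_{s=0}=-\Cov_\pi(g,\varphi)$. Let $P$ be the transition operator of \eqref{eq-ula}. The corresponding derivative for $\pi_h$ is $-\cR(g,\varphi)$, where
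\begin{equation}\label{eq-R}
\cR(g,\varphi)=h\sum_{k\ge0}\bE_{\pi_h}\big[\nabla g\cdot P\nabla P^k\varphi\big]\,;
\end{equation}
see Appendix \ref{app-rew}. Our main estimate says that the identity survives discretization, uniformly in the dimension.

\begin{theorem}\label{thm-fd}
Under Assumption \ref{ass}, all regular $g$ and $\varphi$ satisfy
\[
\big|\Cov_{\pi_h}(g,\varphi)-\cR(g,\varphi)\big|\lesssim\kappa^{7/2}\sqrt h\,\big(\bE_{\pi_h}|\nabla g|^2\big)^{1/2}\,\Var_{\pi_h}(\varphi)^{1/2}\,.
\]
\end{theorem}
It is essential for the applications that no derivative of $\varphi$ appears on the right.

\begin{proof}[Sketch of proof]
Work in $L^2(\pi_h)$ and set $A=I-P$. We show that the defect in the integration by parts formula,
\[
r(f,g)=\ip f{Ag}-h\ip{\nabla f}{\nabla g}\,,
\]
is small. Let $Uf$ be the composition of $f$ with one step of \eqref{eq-ula}, with the noise kept fixed. Then $U$ is an isometry that contracts gradients, so $r(U^kf,U^kg)\to0$. The change of $r$ in one step is governed by $PU-UP$, that is, by the effect of exchanging two consecutive noise increments. The exchange leaves their sum unchanged, so it acts only through the drift. Gaussian interpolation gives an exact formula for it. Because $\nabla^2V$ is symmetric, the leading term cancels against the change of $h\ip{\nabla f}{\nabla g}$. What remains is proportional to the increment of $\nabla U^kf$ over one step of the chain.

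We must bound these increments without third derivatives of $V$. To do so we follow the energy $\|Af\|^2+\frac h\kappa\|\nabla Af\|^2$. Under $U$ it dissipates the increments in question, up to a telescoping term and an error at high frequencies. We absorb that error by inserting a damping factor $I-pA$, with $p$ of order $\kappa^2\beta h$, before each application of $U$. The theorem follows by applying the resulting bound to the solution of $Af=\varphi-\pi_h(\varphi)$. The full proof is in Appendices \ref{app-exch} and \ref{app-fd}.
\end{proof}

\subsection{Bounds for the score and for conditional distributions}
Translating $V$ translates $\pi_h$. Thus the choice $g=\theta\cdot\nabla V$ in Theorem \ref{thm-fd} gives information about $\theta\cdot\nabla\log\pi_h$.

\begin{theorem}\label{thm-score}
Under Assumption \ref{ass},
\begin{equation}\label{eq-score}
|\cI|_\op=\sup_{|\theta|=1}\bE_{\pi_h}\Big[\Big(\theta\cdot\nabla\log\frac{\pi_h}{\pi}\Big)^2\Big]\lesssim\kappa^7\beta^2h\,.
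\end{equation}
If in addition $V\in C^3$ and $|\nabla^2V(x)-\nabla^2V(y)|\le\gamma|x-y|$ in the Frobenius norm, then
\begin{equation}\label{eq-score2}
|\cI|_\op\lesssim\kappa^9(1+\gamma\beta^{-3/2})^4\beta^3h^2\,.
\end{equation}
\end{theorem}
The additional condition is the strongly Hessian Lipschitz condition of \cite{CG}. It is rotation invariant, and $\gamma$ does not grow with $d$ for product measures.

Let $E$ be a subspace of $\bR^d$. For a density $\rho$, let $\rho(\cdot|z)$ be the conditional law of the component in $E$, given that the component in $E^\perp$ equals $z$.

\begin{corollary}\label{cor-cond}
Under Assumption \ref{ass}, for every subspace $E$ of dimension $K$,
\[
\bE_{\pi_h}\KL\big(\pi_h(\cdot|z)\,\|\,\pi(\cdot|z)\big)\le\frac{K|\cI|_\op}{2\alpha}\lesssim\kappa^8\beta Kh\,.
\]
Moreover, for every $k\ge1$,
\[
\bE_{\rho_k}\TV\big(\rho_k(\cdot|z),\pi(\cdot|z)\big)\le\sqrt{\frac{K|\cI|_\op}{4\alpha}}+\frac{(1-\alpha h)^k}{\sqrt h}W_2(\rho_0,\pi_h)\,.
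\]
\end{corollary}
For fixed $\alpha,\beta$ and accuracy, a number of iterations of order $K$, times a logarithm of $K$ and of the initial error, therefore suffices for all $K$-dimensional conditional distributions. Under \eqref{eq-score2} with fixed $\gamma$, the factor $K$ becomes $\sqrt K$. Theorem \ref{thm-score} and Corollary \ref{cor-cond} are proved in Appendix \ref{app-score}.

Example \ref{ex-gauss} shows that the power of $h$ in \eqref{eq-score2} is optimal. The same holds for \eqref{eq-score}, as we prove in Appendix \ref{app-ex}.
\begin{proposition}\label{prop-sharp}
For each $h\le2/3$ there is a potential on $\bR$ with $\frac12\le V''\le\frac32$ and $\cI\gtrsim h$.
\end{proposition}

\subsection{Discretization commutes with reweighting}
Umbrella sampling \cite{TV} and related free energy methods simulate one potential and reweight the samples to another. They rely on the identity $\pi^{V+\psi}\propto e^{-\psi}\pi^V$. Integrating Theorem \ref{thm-fd} along a path of potentials shows that the discrete stationary laws nearly satisfy it too.

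\begin{theorem}\label{thm-reweight}
Let $V$ and $V+\psi$ both satisfy Assumption \ref{ass}, and let $|\nabla\psi|\le L$. Set $Z=\pi_h^V(e^{-\psi})$ and $\delta=\kappa^{7/2}L\sqrt h\,e^{3L^2/\alpha}$. Then
\begin{equation}\label{eq-rew}
\TV\big(\pi_h^{V+\psi},\,Z^{-1}e^{-\psi}\pi_h^V\big)\lesssim\delta
\end{equation}
and
\begin{equation}\label{eq-ti}
\Big|Z\exp\Big(\int_0^1\pi_h^{V+s\psi}(\psi)\,\rd s\Big)-1\Big|\lesssim\delta\,.
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app-rew}.

\begin{remark}
The distance in \eqref{eq-rew} is between laws on all of $\bR^d$, and $\psi$ may depend on every coordinate. Both laws may be at total variation distance nearly $1$ from $\pi^{V+\psi}$. For instance, if $V$ is quadratic, then \eqref{eq-rew} and Example \ref{ex-gauss} give an explicit density within $O(\sqrt h)$ of $\pi_h^{V+\psi}$ in every dimension.
\end{remark}

\section{Consequences for Marginals}\label{sec-marg}
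In the counterexample of \cite{CCNW}, a marginal is wrong because its mean is wrong. We now show that, up to a linear tilt, this is the only way a marginal can be wrong.

Fix $\alpha$, $\beta$ and $K$. Let $(V_n,h_n)$ satisfy Assumption \ref{ass} on $\bR^{d_n}$, where $h_n\to0$ and the dimensions $d_n$ are arbitrary. Let $Q_n\in\bR^{K\times d_n}$ have orthonormal rows. For $\lambda\in\bR^K$, define the tilted potential and the bias of its mean by
\[
V_{n,\lambda}(x)=V_n(x)-\lambda\cdot Q_nx\,,\qquad b_n(\lambda)=\int Q_nx\ \rd\big(\pi_{h_n}^{V_{n,\lambda}}-\pi^{V_{n,\lambda}}\big)\,.
\]

\begin{theorem}\label{thm-criterion}
The following are equivalent.
\begin{enumerate}
\item[(a)] $W_2\big(Q_n\#\pi_{h_n}^{V_n},\,Q_n\#\pi^{V_n}\big)\to0$.
\item[(b)] $b_n(\lambda)\to0$ for every $\lambda\in\bR^K$.
\item[(c)] $b_n(\lambda)\to0$ for every $\lambda$ in some ball around the origin.
\end{enumerate}
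\end{theorem}
The reason is that, by \eqref{eq-ti}, the means of the tilted chains determine the Laplace transform of $\pi_h$. The proof is in Appendix \ref{app-rew}.

Consider a class of potentials, in any dimensions and with common $\alpha,\beta$, that is closed under adding linear functions. Every class defined by conditions on the Hessian has this property. Theorem \ref{thm-criterion} shows that the bias of all $K$-coordinate marginals vanishes uniformly over the class as $h\to0$ if and only if the $\ell^\infty$ bias of the mean does. This also supports the use of the mean as a proxy for the marginal bias in the experiments of \cite{CPW}.

When the interactions decay, Theorem \ref{thm-score} gives explicit rates for marginals.

\begin{proposition}\label{prop-long}
Let Assumption \ref{ass} hold. Let $\varrho$ be a metric on $\{1,\dots,d\}$ whose balls of radius $t$ contain at most $C_0(1+t)^n$ points. Suppose that, for some $a\ge1$ with $a>n/2$,
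\[
\sum_k|\partial_{jk}V(x)|\,(1+\varrho(j,k))^a\le\Lambda\quad\text{for all }j\text{ and }x\,.
\]
Then the marginals on any set $S$ of $K$ coordinates satisfy
\[
W_2^2(\pi_{h,S},\pi_S)\le C(C_0,n,a)\,(\Lambda/\alpha)^n\,K\,|\cI|_\op/\alpha^2\,.
\]
\end{proposition}
For sparse interactions, this recovers the $O(\sqrt{Kh})$ marginal bound of \cite{CCNW} in the logarithm-free form of \cite{LZ}, with a different dependence on $\kappa$. It also covers interactions with power-law decay, a case raised in \cite{CCNW}. The proof is in Appendix \ref{app-score}.

\section{Conclusions}\label{sec-concl}
For every smooth, strongly log-concave target, the unadjusted Langevin algorithm reproduces directional scores, low-dimensional conditional distributions and reweighting identities with errors that do not depend on the dimension. Structural assumptions such as sparsity are needed only to control means.

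Several questions remain. We have not optimized the powers of $\kappa$, and we do not know whether \eqref{eq-score} needs any. Theorem \ref{thm-criterion} is qualitative. Our estimates are in $L^2$, and bounds on higher moments of $\theta\cdot v$ would be needed to recover the $W_{2,\ell^\infty}$ bound of \cite{CCNW} by this route. Finally, it would be valuable to extend Theorem \ref{thm-fd} to underdamped integrators, where the noise is degenerate.

\appendix

\section{Exchanging Two Noise Increments}\label{app-exch}
\subsection{Setting}
Write $\mu=\pi_h$, $H=\nabla^2V$, $q=1-\alpha h$ and $\Phi_\xi(x)=x-h\nabla V(x)+\sqrt{2h}\,\xi$. Since $0\preceq I-hH\preceq qI$, the map $\Phi_\xi$ is a contraction. Hence $\mu$ exists, is unique and has finite moments. It is a Gaussian convolution, so its density is smooth and positive. Define
\[
(Uf)(x)=f(\Phi_\xi(x))\,,\qquad Pf=\bE_\xi\,Uf\,,\qquad A=I-P\,.
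\]
Thus $Uf$ is a random function. Each application of $U$ introduces a new independent $\xi\sim\cN(0,I)$, which is shared by the two arguments of a bilinear form. The operators $\nabla$, $P$ and multiplication by $H$ act on $x$, with all earlier noise frozen. We set $\ip fg=\bE\int f\cdot g\,\rd\mu$, where $\bE$ averages the frozen noise, and $\|f\|^2=\ip ff$. The estimates below extend from deterministic scalar functions to random and vector-valued ones by summation and the Cauchy--Schwarz inequality.

The operators $U$ and $P$ preserve regularity. Stationarity and the chain rule give $\ip{Uf}{Ug}=\ip fg$ and
\begin{equation}\label{eq-grad}
\nabla Uf=(I-hH)U\nabla f\,,\quad\nabla Pf=(I-hH)P\nabla f\,,\quad\nabla Af=A\nabla f+hHP\nabla f\,.
\end{equation}
Define
\[
[f]=\|Uf-f\|\,,\qquad\cE(f,g)=\ip fg-\ip{Pf}{Pg}\,,\qquad\cE(f)=\cE(f,f)\,.
\]
Expanding the products gives
\begin{equation}\label{eq-sym}
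\ip f{Ag}+\ip g{Af}=\ip{Af}{Ag}+\cE(f,g)\,,\qquad[f]^2=2\ip f{Af}=\|Af\|^2+\cE(f)\,.
\end{equation}

Let $f^{(n)}$ be the component of degree $n$ in the Hermite expansion of $Uf$ in the variable $\xi$. Then
\begin{equation}\label{eq-herm}
\begin{gathered}
\cE(f,g)=\sum_{n\ge1}\ip{f^{(n)}}{g^{(n)}}\,,\qquad2h\ip{\nabla f}{\nabla g}=\sum_{n\ge1}n\ip{f^{(n)}}{g^{(n)}}\,,\\
2h\ip{P\nabla f}{P\nabla g}=\ip{f^{(1)}}{g^{(1)}}\,,\qquad2h^2\|P\nabla^2f\|^2=\|f^{(2)}\|^2\,,
\end{gathered}
\end{equation}
where the last identity is for $f$ with bounded second derivatives. In particular $2h\cE(\nabla f)=\sum_{n\ge2}n\|f^{(n)}\|^2$. It follows that
\begin{gather}
2h\|\nabla Pf\|^2\le2h\|P\nabla f\|^2\le\cE(f)\le2h\|\nabla f\|^2\,,\label{eq-poin}\\
|\cE(f,g)-2h\ip{\nabla f}{\nabla g}|\le2h\,[\nabla f]\,\|\nabla g\|\,.\label{eq-high}
\end{gather}

If $g$ is $L$-Lipschitz, Gaussian concentration gives $Pe^g\le\exp(Pg+hL^2)$. Since $P^kg$ is $q^kL$-Lipschitz and $\sum_kq^{2k}\le1/(\alpha h)$, iteration yields
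\begin{equation}\label{eq-subg}
\mu\big(e^{g-\mu(g)}\big)\le e^{L^2/\alpha}\,.
\end{equation}

\subsection{The exchange identity}
Let $\sC=PU-UP$. Explicitly,
\[
(\sC g)(x)=\bE_{\xi'}\big[g(\Phi_\xi\Phi_{\xi'}x)-g(\Phi_{\xi'}\Phi_\xi x)\big]\,.
\]
Take $X_0\sim\mu$ and independent standard Gaussians $\xi_1,\xi_2,\xi_3$. For $t\in[0,1]$ put
\begin{gather*}
X_1=\Phi_{\xi_1}(X_0)\,,\qquad X_2=\Phi_{\xi_2}(X_1)\,,\\
\zeta_t=t\xi_1+(1-t)\xi_2+\sqrt{2t(1-t)}\,\xi_3\,,\qquad Z_t=\Phi_{\zeta_t}(X_0)\,.
\end{gather*}
The vector $\zeta_t$ is standard Gaussian. Hence each of $(X_0,Z_t)$, $(X_0,X_1)$ and $(X_1,X_2)$ is a stationary step of the chain, and every vector field $w\in L^2(\mu)$ satisfies
\begin{equation}\label{eq-three}
\big(\bE|w(Z_t)-w(X_2)|^2\big)^{1/2}\le\min\{3[w],\,2\|w\|\}\,.
\end{equation}
For vector fields $y,w$ define $\Gamma_t(y,w)=\bE[y(Z_t)\cdot H(X_1)w(X_2)]$.

\begin{lemma}\label{lem-exch}
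For regular $f$ and $g$,
\begin{equation}\label{eq-exch}
\ip{Uf}{\sC g}=2h^2\int_0^1\Gamma_t(\nabla f,\nabla g)\,\rd t\,.
\end{equation}
For every $g\in L^2(\mu)$,
\begin{equation}\label{eq-comm}
\|\sC g\|\le2\beta h\,\cE(g)^{1/2}\,.
\end{equation}
\end{lemma}
\begin{proof}
Fix $X_0=x$, and let $\phi$ and $g$ be regular. The cross-covariances of $\zeta_t$ with $\xi_1$ and $\xi_2$ are $tI$ and $(1-t)I$. Gaussian interpolation, which extends to regular functions by mollification, gives
\begin{align*}
\frac{\rd}{\rd t}\bE[\phi(\zeta_t)g(X_2)]&=\bE\big[\nabla\phi(\zeta_t)\cdot(\nabla_{\xi_1}-\nabla_{\xi_2})g(X_2)\big]\\
&=-h\sqrt{2h}\;\bE\big[\nabla\phi(\zeta_t)\cdot H(X_1)\nabla g(X_2)\big]\,.
\end{align*}
By definition, $\bE_\xi[\phi(\xi)\,\sC g(x)]=\bE[(\phi(\xi_2)-\phi(\xi_1))g(X_2)]$. Since $\zeta_0=\xi_2$ and $\zeta_1=\xi_1$,
\begin{equation}\label{eq-exch0}
\bE_\xi[\phi(\xi)\,\sC g(x)]=h\sqrt{2h}\int_0^1\bE\big[\nabla\phi(\zeta_t)\cdot H(X_1)\nabla g(X_2)\big]\,\rd t\,.
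\end{equation}
Taking $\phi(\xi)=f(\Phi_\xi x)$ and integrating over $x$ proves \eqref{eq-exch}.

For \eqref{eq-comm}, let $\eta,\eta',\eta''$ be standard Gaussians, independent of each other and of $\xi_1$. Set
\[
e_\phi(s)=\bE_\eta\big|\bE_{\eta'}\nabla\phi(\sqrt{1-s}\,\eta+\sqrt s\,\eta')\big|^2=\sum_{n\ge1}n(1-s)^{n-1}\,\bE[\phi_n^2]\,,
\]
where $\phi_n$ are the Hermite components of $\phi$. The function $e_\phi$ is nonincreasing and $\int_0^1e_\phi=\Var\phi$. Therefore $\int_0^1e_\phi(t(1-t))\,\rd t\le2\int_0^{1/2}e_\phi(t/2)\,\rd t\le4\Var\phi$.

For fixed $t$, the joint law of $(\xi_1,\xi_2,\zeta_t)$ is also realized by
\[
\xi_2=\sqrt{1-t}\,\eta+\sqrt t\,\eta'\,,\qquad\zeta_t=t\xi_1+\sqrt{1-t}\,\eta+\sqrt{t(1-t)}\,\eta''\,.
\]
Given $(\xi_1,\eta)$, the matrix $H(X_1)$ is fixed, and $\zeta_t$ and $\xi_2$ are independent. With $\chi(\xi)=g(\Phi_\xi X_1)$, the absolute value of \eqref{eq-exch0} is thus at most
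\[
\beta h\int_0^1e_\phi(t(1-t))^{1/2}\big(\bE\,e_\chi(t)\big)^{1/2}\rd t\le2\beta h\,(\Var\phi)^{1/2}\big(\bE\Var(g(X_2)\,|\,X_1)\big)^{1/2}.
\]
Take the supremum over $\phi$ with $\bE\phi^2\le1$, square, and integrate over $x$. This proves \eqref{eq-comm} for regular $g$. Both sides are continuous on $L^2(\mu)$, so the general case follows by density.
\end{proof}

\section{Proof of the Fluctuation--Dissipation Estimate}\label{app-fd}
Throughout this appendix $f$ and $g$ are regular. Recall that $r(f,g)=\ip f{Ag}-h\ip{\nabla f}{\nabla g}$.

\subsection{A sector condition}
\begin{lemma}\label{lem-sector}
We have
\begin{equation}\label{eq-step}
\begin{aligned}
r(f,g)-r(Uf,Ug)={}&2h^2\int_0^1\bE\big[(\nabla f(Z_t)-\nabla f(X_2))\cdot H(X_1)\nabla g(X_2)\big]\,\rd t\\
&+h^3\ip{HU\nabla f}{HU\nabla g}\,.
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{eq-sector}
|r(f,g)|+|\ip f{Ag}|\lesssim\sqrt\kappa\,h\,\|\nabla f\|\,\|\nabla g\|\,,\qquad[g]\lesssim\kappa^{1/4}\sqrt h\,\|\nabla g\|\,.
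\end{equation}
\end{lemma}
\begin{proof}
Since $AU=UA-\sC$, we have $\ip f{Ag}-\ip{Uf}{AUg}=\ip{Uf}{\sC g}$. By \eqref{eq-grad} and the symmetry of $H$,
\begin{equation}\label{eq-decay}
\ip{\nabla f}{\nabla g}-\ip{\nabla Uf}{\nabla Ug}=\ip{U\nabla f}{(2hH-h^2H^2)U\nabla g}\,.
\end{equation}
Also $\ip{U\nabla f}{HU\nabla g}=\bE[\nabla f(X_2)\cdot H(X_1)\nabla g(X_2)]$. Together with \eqref{eq-exch}, these identities give \eqref{eq-step}.

Put $g_k=U^kg$. Since $2H-hH^2\succeq H^2/\beta$, summing \eqref{eq-decay} with both functions equal to $g_k$ gives the first of the bounds
\begin{equation}\label{eq-gsum}
\sum_{k\ge0}\|HU\nabla g_k\|^2\le\frac\beta h\|\nabla g\|^2\,,\qquad\sum_{k\ge0}\|\nabla g_k\|^2\le\frac{\|\nabla g\|^2}{\alpha h}\,.
\end{equation}
The second follows from $\|\nabla g_k\|\le q^k\|\nabla g\|$. Next, $\|Ag_k\|\le q^k\sup|\nabla g|\,(\bE|X_1-X_0|^2)^{1/2}\to0$. Therefore
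\begin{equation}\label{eq-limit}
r(f_k,g_k)\to0\quad\text{whenever $\|f_k\|$ and $\|\nabla f_k\|$ are bounded.}
\end{equation}
By \eqref{eq-three}, the right side of \eqref{eq-step} is at most $5h^2\|\nabla f\|\,\|HU\nabla g\|$ in absolute value. Apply this to $(U^kf,g_k)$ and sum over $k$, using \eqref{eq-gsum} for both $f$ and $g$. We obtain $|r(f,g)|\le5\sqrt\kappa\,h\|\nabla f\|\|\nabla g\|$. The remaining bounds follow from the definition of $r$ and \eqref{eq-sym}.
\end{proof}

\subsection{An energy inequality}
Define the inner product
\[
N(G,G')=\ip G{G'}+\frac h\kappa\ip{\nabla G}{\nabla G'}\,,\qquad N(G)=N(G,G)\,.
\]
Let $H_t(z)=\bE[H(X_1)\,|\,Z_t=z]$ and
\[
\tH=2\int_0^1H_t\,\rd t+\frac{H_1-H_0}\kappa\,.
\]
This is a deterministic field of symmetric matrices. Since $\alpha I\preceq H_t\preceq\beta I$, it satisfies $\alpha I\preceq\tH\preceq3\beta I$. Set $D(w)=\ip w{\tH w}-\ip{Uw}{\tH Uw}$.

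\begin{lemma}\label{lem-energy}
Let $F$ be regular, $w=\nabla F$ and $y=\nabla AF$. Then
\[
N(AUF)+h^2D(w)+\frac\alpha2h^2[w]^2\le N(AF)+392\,\kappa\beta h^2\|y\|^2+62\,\beta^2h^3\|w\|^2\,.
\]
\end{lemma}
\begin{proof}
Let $G=AF$. Then $AUF=UG-\sC F$ and $N(UG)\le N(G)$, so
\begin{equation}\label{eq-expand}
N(AUF)\le N(G)-2N(UG,\sC F)+N(\sC F)\,.
\end{equation}
By \eqref{eq-grad},
\[
\nabla\sC F=(I-hH)e\,,\qquad e=\sC w+h\,U(HPw)-h\,P(HUw)\,.
\]
From \eqref{eq-comm} and \eqref{eq-poin} we get $\|e\|\le4\beta h\|w\|$ and $\|\sC F\|^2\le8\beta^2h^3\|w\|^2$. Hence
\begin{equation}\label{eq-NC}
N(\sC F)\le24\beta^2h^3\|w\|^2\,.
\end{equation}

For the cross term, \eqref{eq-exch} gives
\[
N(UG,\sC F)=2h^2\int_0^1\Gamma_t(y,w)\,\rd t+\frac h\kappa\ip{Uy}{(I-hH)^2e}\,.
\]
Since $\|y\|\le2\|w\|$, replacing $(I-hH)^2$ by $I$ costs at most $16\beta^2h^3\|w\|^2$. The three terms of $\ip{Uy}e$ are handled by
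\begin{gather*}
|\ip{Uy}{\sC w}|\le2\beta h\|y\|[w]\,,\\
\ip{Uy}{U(HPw)}=\Gamma_1(y,w)\,,\qquad\ip{Uy}{P(HUw)}=\Gamma_0(y,w)\,.
\end{gather*}
Here we used \eqref{eq-comm}, \eqref{eq-sym}, $Z_1=X_1$ and $Z_0=\Phi_{\xi_2}(X_0)$. Replacing $w(X_2)$ by $w(Z_t)$ in $\Gamma_t$ and using \eqref{eq-three} gives $|\Gamma_t(y,w)-\ip y{H_tw}|\le3\beta\|y\|[w]$. Altogether,
\begin{equation}\label{eq-cross}
N(UG,\sC F)\ge h^2\ip y{\tH w}-14\beta h^2\|y\|[w]-16\beta^2h^3\|w\|^2\,.
\end{equation}

Because $\tH$ is symmetric,
\[
2\ip{Aw}{\tH w}=2\ip{w-Uw}{\tH w}=D(w)+\ip{Uw-w}{\tH(Uw-w)}\ge D(w)+\alpha[w]^2\,.
\]
Since $y=Aw+hHPw$, it follows that $2\ip y{\tH w}\ge D(w)+\alpha[w]^2-6\beta^2h\|w\|^2$. Insert this, \eqref{eq-NC} and \eqref{eq-cross} into \eqref{eq-expand}. The inequality $28\beta\|y\|[w]\le\frac\alpha2[w]^2+392\kappa\beta\|y\|^2$ completes the proof.
\end{proof}

\subsection{Approximate integration by parts}
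Define
\[
\tn f=\|Af\|+\sqrt h\,\|\nabla Af\|+h\sqrt\beta\,\|\nabla f\|\,.
\]
\begin{proposition}\label{prop-ibp}
For regular $f$ and $g$,
\[
|r(f,g)|+|r(g,f)|\lesssim\kappa^3\sqrt h\,\tn f\,\|\nabla g\|\,,\qquad\sqrt h\,[\nabla f]\lesssim\kappa^{3/2}\tn f\,.
\]
\end{proposition}
\begin{proof}
We first bound $r(f,g)$. If $\kappa^3\beta h>400^{-2}$, then \eqref{eq-sector} already gives
\[
|r(f,g)|\lesssim\sqrt{\kappa/\beta}\;\tn f\,\|\nabla g\|\lesssim\kappa^2\sqrt h\,\tn f\,\|\nabla g\|\,.
\]
In Steps 1 and 2 we may therefore assume $\kappa^3\beta h\le400^{-2}$. Then $p=400\kappa^2\beta h$ satisfies $p\le1$ and $p^2/\kappa\le\beta h$.

\textbf{Step 1: a damped iteration.} Define
\[
f_0=f\,,\quad F_k=(I-pA)f_k\,,\quad f_{k+1}=UF_k\,,\quad w_k=\nabla F_k\,,\quad y_k=\nabla Af_k\,.
\]
The operator $I-pA=(1-p)I+pP$ commutes with $A$, and it does not increase the norm of a function or of its gradient. Hence
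\[
\|f_k\|\le\|f\|\,,\quad\|w_0\|\le\|\nabla f\|\,,\quad\|w_{k+1}\|\le\|\nabla f_{k+1}\|\le q\|w_k\|\,,\quad\|\nabla AF_k\|\le\|y_k\|\,.
\]
By \eqref{eq-poin}, $N(PG)\le\|G\|^2=N(G)-\frac h\kappa\|\nabla G\|^2$ for every regular $G$. Convexity of $N$ then gives
\[
N(AF_k)\le N(Af_k)-\frac{ph}\kappa\|y_k\|^2=N(Af_k)-400\kappa\beta h^2\|y_k\|^2\,.
\]
Combining this with Lemma \ref{lem-energy} for $F_k$, we obtain
\begin{equation}\label{eq-lyap}
N(Af_{k+1})+h^2\Big(D(w_k)+\frac\alpha2[w_k]^2+8\kappa\beta\|y_k\|^2\Big)\le N(Af_k)+62\beta^2h^3\|w_k\|^2\,.
\end{equation}

The terms $D(w_k)$ nearly telescope. Indeed $w_{k+1}-Uw_k=-hHUw_k-py_{k+1}$. With $m_k=\ip{w_k}{\tH w_k}$, we get
\begin{align*}
D(w_k)&\ge m_k-m_{k+1}-6\beta\|w_k\|\big(\beta h\|w_k\|+p\|y_{k+1}\|\big)\\
&\ge m_k-m_{k+1}-9\beta^2h\|w_k\|^2-4\kappa\beta\|y_{k+1}\|^2\,,
\end{align*}
where the second line uses $6pab\le4\kappa b^2+\frac{9p^2}{4\kappa}a^2$ and $p^2/\kappa\le\beta h$. Now sum \eqref{eq-lyap} over $k$. All the series converge, because the gradients decay geometrically. Since $m_0\ge0$, $m_k\to0$ and $\sum_k\|w_k\|^2\le\|\nabla f\|^2/(\alpha h)$, we find
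\begin{equation}\label{eq-sums}
\frac\alpha2\sum_k[w_k]^2+4\kappa\beta\sum_k\|y_k\|^2\le\frac{N(Af)}{h^2}+71\kappa\beta\|\nabla f\|^2\lesssim\frac{\kappa\,\tn f^2}{h^2}\,.
\end{equation}

\textbf{Step 2: the bound on $r(f,g)$.} With $g_k=U^kg$,
\[
r(f_k,g_k)-r(f_{k+1},g_{k+1})=p\,r(Af_k,g_k)+\big(r(F_k,g_k)-r(UF_k,Ug_k)\big)\,.
\]
Bound the first term by \eqref{eq-sector}, and the second by \eqref{eq-step} and \eqref{eq-three}. By \eqref{eq-limit},
\[
|r(f,g)|\lesssim p\sqrt\kappa\,h\sum_k\|y_k\|\,\|\nabla g_k\|+h^2\sum_k\big([w_k]+\beta h\|w_k\|\big)\|HU\nabla g_k\|\,.
\]
By Cauchy--Schwarz, \eqref{eq-gsum} and \eqref{eq-sums}, the right side is at most a constant times
\[
\bigg(\frac{p\sqrt\kappa\,h}{h\sqrt\beta\,\sqrt{\alpha h}}+h^2\Big(\frac{\sqrt\kappa}{h\sqrt\alpha}+\sqrt{\frac\kappa h}\,\Big)\sqrt{\frac\beta h}\,\bigg)\tn f\,\|\nabla g\|\lesssim\kappa^3\sqrt h\,\tn f\,\|\nabla g\|\,.
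\]

\textbf{Step 3: exchanging the arguments.} Now let $h\le1/\beta$ be arbitrary. By \eqref{eq-sym},
\[
r(f,g)+r(g,f)=\ip{Af}{Ag}+\cE(f,g)-2h\ip{\nabla f}{\nabla g}\,.
\]
Using the bound on $r(f,g)$, the inequality $\|Ag\|\le[g]$, \eqref{eq-sector} and \eqref{eq-high}, we obtain
\begin{equation}\label{eq-swap}
|r(g,f)|\lesssim\big(\kappa^3\sqrt h\,\tn f+h[\nabla f]\big)\|\nabla g\|\,.
\end{equation}
On the other hand, \eqref{eq-sym} and \eqref{eq-grad} give
\begin{align*}
\frac h2[\nabla f]^2&=h\ip{\nabla Af}{\nabla f}-h^2\ip{\nabla f}{HP\nabla f}\\
&\le\|Af\|^2-r(Af,f)+\beta h^2\|\nabla f\|^2\,.
\end{align*}
Apply \eqref{eq-swap} with $g=Af$, for which $\sqrt h\,\|\nabla g\|\le\tn f$. This yields
\[
h[\nabla f]^2\lesssim\kappa^3\tn f^2+\sqrt h\,[\nabla f]\,\tn f\,,
\]
so $\sqrt h\,[\nabla f]\lesssim\kappa^{3/2}\tn f$. Substituting into \eqref{eq-swap} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-fd}]
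We may assume $\mu(\varphi)=0$. The functions $P^k\varphi$ are centered and satisfy $\sup|\nabla P^k\varphi|\le q^k\sup|\nabla\varphi|$. Hence $u=\sum_{k\ge1}P^k\varphi$ is regular, with $Au=P\varphi$ and $A(\varphi+u)=\varphi$. Setting
\[
S(g,f)=\ip g{Af}-h\ip{\nabla g}{P\nabla f}\,,
\]
we have
\begin{equation}\label{eq-split}
\Cov_\mu(g,\varphi)-\cR(g,\varphi)=S(g,\varphi)+S(g,u)\,.
\end{equation}

For the first term, note that $\ip g{A\varphi}=\ip{Ug-g}{U\varphi}$. By \eqref{eq-sector} and \eqref{eq-poin},
\[
|S(g,\varphi)|\le[g]\,\|\varphi\|+\sqrt{h/2}\,\|\nabla g\|\,\|\varphi\|\lesssim\kappa^{1/4}\sqrt h\,\|\nabla g\|\,\|\varphi\|\,.
\]

For the second, let $a_k=\|\nabla P^k\varphi\|$ for $k\ge1$. By \eqref{eq-poin}, $2ha_k^2\le\|P^{k-1}\varphi\|^2-\|P^k\varphi\|^2$. Since $a_{k+1}\le qa_k$,
\begin{equation}\label{eq-u}
\|\nabla u\|^2\le2\sum_{k\ge1}a_k\sum_{j\ge k}a_j\le\frac2{\alpha h}\sum_{k\ge1}a_k^2\le\frac{\|\varphi\|^2}{\alpha h^2}\,.
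\end{equation}
Together with $\|Au\|\le\|\varphi\|$ and $\sqrt h\,\|\nabla Au\|\le\|\varphi\|$, this gives $\tn u\le3\sqrt\kappa\,\|\varphi\|$. Finally, $S(g,u)=r(g,u)+h\ip{\nabla g}{A\nabla u}$ and $\|A\nabla u\|\le[\nabla u]$. Proposition \ref{prop-ibp} therefore gives $|S(g,u)|\lesssim\kappa^{7/2}\sqrt h\,\|\nabla g\|\|\varphi\|$.
\end{proof}

\section{Proofs for the Score and Its Consequences}\label{app-score}
\begin{proof}[Proof of \eqref{eq-score}]
Fix a unit vector $\theta$ and let $g=\theta\cdot\nabla V$. Then $\nabla g=H\theta$, so $|\nabla g|\le\beta$. Also $\mu(g)=0$, because $hg=A(\theta\cdot x)$.

Let $\varphi_0\in C_c^\infty$, $\varphi=\varphi_0-\mu(\varphi_0)$ and $f=\sum_{k\ge0}P^k\varphi$. By \eqref{eq-grad}, $\nabla\varphi=A\nabla f+hHP\nabla f$, and $A\nabla f$ has mean zero. Thus $\mu(\theta\cdot\nabla\varphi)=\cR(g,\varphi)$. Integration by parts gives
\begin{equation}\label{eq-dual}
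\int\varphi_0\,(\theta\cdot v)\,\rd\mu=\mu(\varphi_0g-\theta\cdot\nabla\varphi_0)=\Cov_\mu(g,\varphi)-\cR(g,\varphi)\,.
\end{equation}
By Theorem \ref{thm-fd}, this is $\lesssim\kappa^{7/2}\beta\sqrt h\,\|\varphi_0\|$ in absolute value. Duality gives $\|\theta\cdot v\|\lesssim\kappa^{7/2}\beta\sqrt h$.
\end{proof}

\begin{proof}[Proof of \eqref{eq-score2}]
The tensor $\nabla^3V$ is symmetric, so its contraction with a vector $z$ in any index has Frobenius norm at most $\gamma|z|$. Set $\vartheta=1+\gamma\beta^{-3/2}$ and $\ell=2\kappa\sqrt\beta\,\vartheta$. Then $\ell\ge\sqrt\beta$ and $\ell\ge2\gamma/\alpha\ge h\gamma$. For $f\in C^2$ with bounded first and second derivatives, define
\[
\|f\|_*=\|\nabla^2f\|+\ell\,\|\nabla f\|\,.
\]

\textbf{Step 1: a second-order bound on $r$.} Differentiating \eqref{eq-grad} gives $\|\nabla^2Uf\|\le q^2\|\nabla^2f\|+h\gamma\|\nabla f\|$. Hence $\|Uf\|_*\le(1-\alpha h/2)\|f\|_*$.

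Let $w=\nabla f$ and $z=\nabla g$ for two such functions. Replacing $H(X_1)z(X_2)$ by $(Hz)(X_0)$, and using \eqref{eq-three} and \eqref{eq-sector}, we find
\begin{align*}
\big|\bE[(w(Z_t)-w(X_2))\cdot H(X_1)z(X_2)]\big|&\le|\ip{Hz}{APw}|+3[w]\big(\beta[z]+[Hz]\big)\\
&\lesssim\sqrt\kappa\,h\,\|\nabla w\|\big(\beta\|\nabla z\|+\gamma\|z\|\big)\,.
\end{align*}
Thus \eqref{eq-step} is $\lesssim\sqrt\kappa\,\beta h^3\|f\|_*\|g\|_*$ in absolute value. Summing over $(U^kf,U^kg)$ gives
\begin{equation}\label{eq-r2}
|r(f,g)|\lesssim\kappa^{3/2}h^2\|f\|_*\|g\|_*\,.
\end{equation}

\textbf{Step 2: the test functions.} Take $g=\theta\cdot\nabla V$ and $\varphi$ as in the previous proof, normalized so that $\|\varphi\|\le1$, and let $u=\sum_{k\ge1}P^k\varphi$. The bound on $\nabla^2Uf$ above also holds in the supremum norm, so $u\in C^2$ has bounded second derivatives. We have $\|\nabla^2g\|\le\gamma$ and $\|g\|_*\lesssim\kappa\vartheta\beta^{3/2}$.

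Differentiating \eqref{eq-grad} gives $\|Pf\|_*\le\|\nabla P\nabla f\|+2\ell\|P\nabla f\|$. By \eqref{eq-herm},
\[
\|\nabla P\nabla\varphi\|\le\|P\nabla^2\varphi\|\le1/h\,,\qquad\|P\nabla\varphi\|\le1/\sqrt h\le1/(h\sqrt\beta)\,.
\]
By \eqref{eq-poin}, Proposition \ref{prop-ibp} and \eqref{eq-u},
\[
\|\nabla P\nabla u\|\le[\nabla u]/\sqrt{2h}\lesssim\kappa^2/h\,,\qquad\|P\nabla u\|\le1/(h\sqrt\alpha)\,.
\]
Since $u=P\varphi+Pu$, we conclude that $\|P\varphi\|_*+\|u\|_*\lesssim\kappa^2\vartheta/h$.

\textbf{Step 3: conclusion.} Use \eqref{eq-split} and the identity $\ip g{A\varphi}=\cE(g,\varphi)-\ip{P\varphi}{Ag}$. The right side of \eqref{eq-dual} becomes
\begin{multline*}
r(g,u)-r(P\varphi,g)+h\ip{\nabla g}{A\nabla u}-2h\ip{P\nabla\varphi}{A\nabla g}\\
+h^2\ip{HP\nabla\varphi}{\nabla g}+\big(\cE(g,\varphi)-2h\ip{P\nabla g}{P\nabla\varphi}\big)\,.
\end{multline*}
By \eqref{eq-r2}, the first two terms are $\lesssim\kappa^{9/2}\vartheta^2\beta^{3/2}h$. By \eqref{eq-sector}, the next two are $\lesssim\kappa^{5/2}\vartheta\gamma h$. The fifth is at most $\beta^2h^{3/2}\le\beta^{3/2}h$. By \eqref{eq-herm}, the last equals $\sum_{n\ge2}\ip{g^{(n)}}{\varphi^{(n)}}$, which is at most $(h\cE(\nabla g))^{1/2}\le\sqrt2\,\gamma h$. Duality gives $\|\theta\cdot v\|\lesssim\kappa^{9/2}\vartheta^2\beta^{3/2}h$.
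\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-cond}]
An $\alpha$-strongly log-concave measure $\nu$ satisfies $\KL(\nu'\|\nu)\le\frac1{2\alpha}\int|\nabla\log(\nu'/\nu)|^2\rd\nu'$; see \cite{BGL}. Apply this to $\nu=\pi(\cdot|z)$ and $\nu'=\pi_h(\cdot|z)$. The gradient on the right is $\Pi_Ev$, where $\Pi_E$ is the projection onto $E$. Averaging over $z$ gives the bound $\tr(\Pi_E\cI)/(2\alpha)\le K|\cI|_\op/(2\alpha)$.

Let $G$ be the Markov kernel that redraws the component in $E$ from $\pi(\cdot|z)$. The left side of the second claim equals $\TV(\rho_k,\rho_kG)$, which is at most $\TV(\pi_h,\pi_hG)+2\TV(\rho_k,\pi_h)$. The first term is bounded by Pinsker's inequality and the first claim. For the second, couple the chain synchronously with a stationary one for $k-1$ steps. For the last step use $2\TV(\cN(a,2hI),\cN(b,2hI))\le|a-b|/\sqrt h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-long}]
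We use a weighted norm, in the manner of Combes and Thomas \cite{CT}. Let $R=2\Lambda/\alpha\ge2$, and let $M$ be the diagonal matrix with entries $M_j=(1+\varrho(j,S)/R)^{-a}$. By the triangle inequality and convexity,
\[
|M_j/M_k-1|\le(1+\varrho(j,k)/R)^a-1\le(1+\varrho(j,k))^a/R\,.
\]
The Schur test gives $|MHM^{-1}-H|_\op\le\Lambda/R=\alpha/2$. Hence $Mz\cdot MHz\ge\frac\alpha2|Mz|^2$ for all $z$.

The score of a Gaussian convolution of a measure with finite mean grows at most linearly \cite{PoWu}. Thus the Langevin diffusion $Y_t$ with drift $\nabla\log\pi_h=-\nabla V+v$ is well defined and preserves $\pi_h$. Drive $Y_t$ and the solution $X_t$ of \eqref{eq-ld} by the same Brownian motion, each started from its stationary law. Then $\Delta_t=M(Y_t-X_t)$ satisfies
\[
\frac{\rd}{\rd t}|\Delta_t|^2\le-\alpha|\Delta_t|^2+2\Delta_t\cdot Mv(Y_t)\le-\frac\alpha2|\Delta_t|^2+\frac2\alpha|Mv(Y_t)|^2\,.
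\]
Take expectations and let $t\to\infty$. Since $M_j=1$ on $S$, we get $W_2^2(\pi_{h,S},\pi_S)\le4\alpha^{-2}|\cI|_\op\tr M^2$. Finally,
\[
\tr M^2\le\sum_{i\in S}\sum_j(1+\varrho(i,j)/R)^{-2a}\le C(C_0,n,a)\,KR^n\,,
\]
by summing over dyadic shells and using $2a>n$.
\end{proof}

\section{Proofs for Reweighting and Marginals}\label{app-rew}
\begin{proof}[Proof of Theorem \ref{thm-reweight}]
Let $g=-\psi$ and $V_s=V+\psi+sg$ for $s\in[0,1]$. Each $V_s$ satisfies Assumption \ref{ass}. Denote its transition operator, stationary law and response \eqref{eq-R} by $P_s$, $\mu_s$ and $\cR_s$.

For regular $\varphi$ let $f_s=\sum_{k\ge0}(P_s^k\varphi-\mu_s(\varphi))$. Then $f_s-P_sf_s=\varphi-\mu_s(\varphi)$ and $|\nabla f_s|\le\sup|\nabla\varphi|/(\alpha h)$. Since $\mu_tP_t=\mu_t$,
\[
\mu_t(\varphi)-\mu_s(\varphi)=\mu_t\big((P_t-P_s)f_s\big)=-h\int_s^t\mu_t(\nabla g\cdot P_\tau\nabla f_s)\,\rd\tau\,.
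\]
It follows that
\begin{equation}\label{eq-lip}
|\mu_t(\varphi)-\mu_s(\varphi)|\le|t-s|\,L\sup|\nabla\varphi|/\alpha\,.
\end{equation}
In particular $t\mapsto\mu_t$ is weakly continuous. The function $\nabla g\cdot P_\tau\nabla f_s$ is bounded and jointly continuous in $(\tau,x)$. Hence $\frac{\rd}{\rd s}\mu_s(\varphi)=-\cR_s(g,\varphi)$.

Let $c(s)=\int_0^s\mu_\tau(g)\,\rd\tau$. For $\chi\in C_c^\infty$ with $|\chi|\le1$, put $\varphi_s=\chi\,e^{sg-c(s)}$. Then $\partial_s\varphi_s=(g-\mu_s(g))\varphi_s$, so
\[
\frac{\rd}{\rd s}\mu_s(\varphi_s)=\Cov_{\mu_s}(g,\varphi_s)-\cR_s(g,\varphi_s)\,.
\]
By \eqref{eq-lip}, $|s\mu_s(g)-c(s)|\le L^2/(2\alpha)$. Together with \eqref{eq-subg}, this gives $\mu_s(\varphi_s^2)\le e^{5L^2/\alpha}$. By Theorem \ref{thm-fd}, the derivative above is $\lesssim\delta$ in absolute value. Therefore
\[
\big|\mu_1(\chi\,e^{g-c(1)})-\mu_0(\chi)\big|\lesssim\delta
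\]
uniformly in $\chi$. That is, the densities $e^{-\psi-c(1)}\pi_h^V$ and $\pi_h^{V+\psi}$ are at distance $\lesssim\delta$ in $L^1(\bR^d)$. Comparing their total masses gives \eqref{eq-ti}. Normalizing the first density at most doubles the distance, which gives \eqref{eq-rew}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-criterion}]
After a translation we may assume that each $\pi^{V_n}$ is centered. Let $\nu_{n,\lambda}=Q_n\#\pi^{V_{n,\lambda}}$ and $\nu'_{n,\lambda}=Q_n\#\pi_{h_n}^{V_{n,\lambda}}$. All these measures are uniformly sub-Gaussian about their means, by \eqref{eq-subg} and its classical analogue for strongly log-concave measures. The maps $b_n$ are $2/\alpha$-Lipschitz, by \eqref{eq-lip} and the bound $I/\alpha$ on the covariance of $\pi^{V_{n,\lambda}}$.

Each of (a), (b) and (c) implies $b_n(0)\to0$. Hence every subsequence has a further subsequence along which $\nu_{n,0}\to\nu$ and $\nu'_{n,0}\to\nu'$ in $W_2$, with convergence of the Laplace transforms. It suffices to argue along such a subsequence. Clearly (b) implies (c).

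Assume (c). Apply \eqref{eq-ti} with $\psi=-\lambda\cdot Q_nx$. The corresponding identity for $\pi^{V_n}$ is exact, so
\[
\log\int e^{\lambda\cdot y}\,\rd\nu'_{n,0}-\log\int e^{\lambda\cdot y}\,\rd\nu_{n,0}=\int_0^1\lambda\cdot b_n(s\lambda)\,\rd s+o(1)\,.
\]
For $\lambda$ near the origin, the right side tends to zero by dominated convergence. The Laplace transforms of $\nu$ and $\nu'$ thus agree near the origin. Hence $\nu=\nu'$, which proves (a).

Assume (a), so that $\nu=\nu'$, and fix $\lambda$. The normalized tilts of $\nu_{n,0}$ and $\nu'_{n,0}$ by $e^{\lambda\cdot y}$ converge weakly to the same limit. The first tilt is $\nu_{n,\lambda}$. By \eqref{eq-rew}, the second is within $o(1)$ of $\nu'_{n,\lambda}$ in total variation. So $\nu_{n,\lambda}$ and $\nu'_{n,\lambda}$ have the same weak limit. Their variances are bounded, so their means both converge to the mean of that limit. This proves (b).
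\end{proof}

\section{Proofs for the Examples}\label{app-ex}
\begin{proof}[Proof for Example \ref{ex-torus}]
Let $b(x)=\cos x+\cos2x$ and $a=h\epsilon$. Let $X$ have the stationary law of one coordinate. For $\theta=(1,\dots,1)/\sqrt d$ we have $\bE_{\pi_h}[\theta\cdot v]=-\sqrt d\,\epsilon\,\bE b(X)$. It therefore suffices to show that $\bE b(X)\ne0$.

Put $c_k=\bE e^{ikX}$ and $m_k=1/(e^{hk^2}-1)$. For $k\ne0$, stationarity gives
\[
c_k=m_k\,\bE\big[e^{ikX}(e^{ikab(X)}-1)\big]\,.
\]
Fix $h$ and let $a\to0$. This identity first gives $c_k=O(a)$. Substituting back gives $c_k=ikam_k/2+O(a^2)$ for $|k|\in\{1,2\}$, and $c_k=O(a^2)$ for $|k|>2$. Substituting once more gives
\[
\operatorname{Re}c_1=\tfrac14a^2m_1(m_1-2m_2-1)+O(a^3)\,,\qquad\operatorname{Re}c_2=-\tfrac12a^2m_2(m_1+1)+O(a^3)\,.
\]
Hence $\bE b(X)=\frac14a^2(m_1^2-4m_1m_2-m_1-2m_2)+O(a^3)$. Since $m_k=\frac1{hk^2}-\frac12+\frac{hk^2}{12}+O(h^3)$, the expression in parentheses tends to $-\frac12$ as $h\to0$.
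\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-sharp}]
Let $M$ be a large absolute constant, $\omega=\sqrt{M/h}\ge1$ and $\eta=e^{-M}$. Define $V$ by $V'(x)=x+\sin(\omega x)/(2\omega)$. Let $X\sim\pi_h$ and $T=X-hV'(X)$. By symmetry and \eqref{eq-subg}, $\bE X^2\lesssim1$. Also $|V'(x)|\le\frac32|x|$. Averaging over the noise in one stationary step gives
\begin{gather*}
\bE\cos\omega X=\eta\,\bE\cos\omega T\,,\qquad|\bE\cos2\omega X|\le\eta^4\,,\\
\bE[X\sin\omega X]=\eta\,\bE[T\sin\omega T+2h\omega\cos\omega T]=\eta\,\bE[X\sin\omega X]+O(\eta h\omega)\,.
\end{gather*}
Since $h\omega=M/\omega$, for $M$ large we obtain
\[
m:=\bE[V'(X)\sin\omega X]\ge\frac{1-\eta^4}{4\omega}-O\Big(\frac{\eta M}\omega\Big)\ge\frac1{8\omega}\,.
\]
Every regular $\varphi$ with $|\varphi|\le1$ satisfies $|\bE[\varphi V'-\varphi']|\le\sqrt\cI$. Apply this first to $\varphi=\sin\omega x$ and then to $\varphi=\sin(\omega(x-hV'(x)))$. We get
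\[
m\le\sqrt\cI+\eta\,\bE[\omega\cos\omega T]\,,\qquad\bE[\omega\cos\omega T]\le\sqrt\cI+m+O(h\omega)\,.
\]
Hence $2\sqrt\cI\ge(1-\eta)m-O(\eta M/\omega)\gtrsim1/\omega$ for $M$ large, and so $\cI\gtrsim h$.
\end{proof}

\end{document}
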